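# Power-Independent Uniqueness of the Energy-Efficient Equilibrium in Almost All Weakly Coupled MIMO Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game in which each link of a MIMO interference channel maximizes its own energy efficiency (EE). The links have a common circuit power, a common power budget and full-rank direct channels. The uniqueness condition of Pan *et al.* forces the cross gains to vanish as the budget grows. We show that, for almost every channel of any dimensions, a fixed attenuation of the cross channels makes the Nash equilibrium (NE) unique for all budgets and circuit powers at once. We also give a closed-form condition for uniqueness and for global convergence of totally asynchronous best responses. It involves the interference-to-signal ratio (ISR), the number $M$ of transmit antennas, and a dynamic range $\Lambda$. For square channels whose nonzero cross matrices are invertible, $\Lambda$ is bounded by channel condition numbers alone. The condition is asymptotically exact: for square channels with fixed $M\ge2$ and at least four links, the worst-case ISR threshold for uniqueness is $(1+o(1))\frac{M}{M-1}\frac{\ln\ln\Lambda}{\ln\Lambda}$ as $\Lambda\to\infty$.

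## I. Introduction

Links that share a band without coordination can adapt their transmit covariance matrices using local measurements only. When each link maximizes its rate per unit of consumed power, the result is a noncooperative game. Such a scheme is predictable when the game has a single NE and the updates reach it.

Pan *et al.* [1, Theorems 2 and 3] gave a sufficient condition for both properties in MIMO interference channels with a large power budget $P_T$. That condition requires an ISR of order $P_T^{-2}$ or less, so every fixed channel with interference eventually violates it. This paper removes the dependence on power for almost all channels. It also determines how much dependence is unavoidable in the worst case.

### A. Related Work

For rate maximization, Scutari *et al.* [2] interpreted MIMO water-filling as a projection. For square nonsingular direct channels, this gives a uniqueness condition that does not involve the budgets. The EE game is harder because the radiated power itself reacts to interference.

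Multicarrier EE games were analyzed in [3]–[5]. The closest work after [1] is that of Thiran, Stupia and Vandendorpe [6]. Their conditions for the MIMO game combine a spectral-radius bound with a global Lipschitz bound on the optimal radiated power, which they note is difficult to check. Section V-B shows that such bounds, and all global norm-contraction conditions, fail at high signal-to-noise ratio (SNR) even for identity direct channels.

We measure relative changes instead of absolute ones. This idea underlies Thompson's metric [7] and the theory of standard interference functions [8], [9]. That theory does not apply directly, because the MIMO best response is not monotone. We use a Thompson-type path metric on a matrix interval, together with Kadison's inequality [10]. The asynchronous argument is the standard one of [11].

### B. Contributions

All results assume a common circuit power and a common budget.

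1. For full column-rank direct channels, we give a closed-form condition for uniqueness and asynchronous convergence (Theorems 1 and 3). For example, an ISR of $-22$ dB suffices for any number of links when $M\le3500$ and $\Lambda\le10^{10}$. For large $P_T$, the condition is implied by that of [1].
2. For almost every channel of any dimensions, sufficiently attenuated cross channels give a unique NE at all power levels (Theorem 2). Convergence at all power levels also follows if there are no more receive than transmit antennas.
3. For square channels with $M\ge2$ and at least four links, the closed-form condition has the exact worst-case asymptotics, including the leading constant (Theorem 4 and Corollary 1).

Section II defines the game. Sections III and IV treat uniqueness and convergence, Section V assesses the condition, and Section VI concludes. The longer proofs are in the appendices.

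*Notations:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For Hermitian matrices, $\preceq$ is the semidefinite order, $A_+$ is the positive part, and $\pm A\preceq B$ means $-B\preceq A\preceq B$. The condition number of $A\succeq0$ is $\lambda_{\max}(A)/\lambda_{\min}(A)$. Rates are in nats.

## II. System Model and Problem Formulation

There are $K\ge2$ links, each with $M$ transmit and $N$ receive antennas. The channel from transmitter $j$ to receiver $k$ is $H_{jk}\in\mathbb C^{N\times M}$. Link $k$ chooses $Q_k$ in $\mathcal W=\{Q\succeq0:\operatorname{tr}Q\le P_T\}$ to maximize

$$
\mathrm{EE}_k=\frac{\ln\det(I+H_{kk}^HR_k^{-1}H_{kk}Q_k)}{\operatorname{tr}Q_k+P_C},\qquad R_k=I+\sum_{j\ne k}H_{jk}Q_jH_{jk}^H .
$$

Here $P_C>0$ is the circuit power and $P_T\in(0,\infty]$. We call this game $\mathcal G$. A profile $\mathbf Q=(Q_1,\dots,Q_K)$ is a NE if no link can raise its EE unilaterally.

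Unless stated otherwise, every $H_{kk}$ has rank $M$. The effective noise of link $k$ is

$$X_k=(H_{kk}^HR_k^{-1}H_{kk})^{-1}.$$

It is increasing and homogeneous of degree one in $R_k$.

## III. Existence and Uniqueness of the NE

### A. Best Response and Existence of NE

Define $g(\mu,x)=\mu\ln(\mu/x)-\mu+x$ for $\mu\ge x$, and $g(\mu,x)=0$ otherwise. This function is homogeneous of degree one, nondecreasing in $\mu$ and nonincreasing in $x$. It satisfies

$$\mu\big(\ln(\mu/x)-1\big)\le g(\mu,x)\le\mu\,[\ln(\mu/x)]_+ .\tag{1}$$

For $X\succ0$ with eigenvalues $x_i$, define $\mu_E(X)$ and $\mu_T(X)$ by

$$\sum_i g(\mu_E,x_i)=P_C,\qquad \sum_i(\mu_T-x_i)_+=P_T,$$

with $\mu_T=\infty$ if $P_T=\infty$. The *water level* is $\mu(X)=\min\{\mu_E(X),\mu_T(X)\}$. The following description of the best response is known [1], [6].

**Lemma 1:** The unique best response of link $k$ is $F_k(\mathbf Q)=(\mu(X_k)I-X_k)_+$.

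The next lemma bounds the relative sensitivity of the water level.

**Lemma 2:** The level $\mu(X)$ is nondecreasing in each eigenvalue of $X$. Suppose that $X'\preceq cX$ with $c\ge1$, that $\mu(X')\le u$, and that

$$\eta\ge\max\Big\{\frac{Mu}{Mu+P_C},\;1-\frac{P_T}{Mu}\Big\}.$$

Then $\mu(X')\le c^\eta\mu(X)$. In particular, $\mu(cX)\le c\mu(X)$ always holds for $c\ge1$, and $\mu$ is locally Lipschitz.

*Proof of Lemmas 1 and 2:* See Appendix A. $\square$

The NEs are therefore the fixed points of the continuous map $F=(F_1,\dots,F_K)$. For finite $P_T$ one exists [1, Theorem 1]. Our results give existence for $P_T=\infty$ as well.

### B. Uniqueness of NE

*1) Full column-rank direct channels.* Let $\gamma_{\min}$ and $\gamma_{\max}$ be the smallest and largest of all eigenvalues of the matrices $H_{kk}^HH_{kk}$. Define the ISR, the gain spread and the SNR by

$$
\sigma_0=\frac{\max_k\big\|\sum_{j\ne k}H_{jk}H_{jk}^H\big\|}{\gamma_{\min}},\qquad
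\kappa=\frac{\gamma_{\max}}{\gamma_{\min}},\qquad
\Gamma=\gamma_{\max}\min\{P_T,P_C\}.
$$

If $N=M$, put $G_{jk}=H_{kk}^{-1}H_{jk}$. Let $\chi\in[1,\infty]$ be the largest condition number among the matrices $H_{kk}^HH_{kk}$ and the nonzero matrices $G_{jk}G_{jk}^H$, $j\neq k$. If $N>M$, put $\chi=\infty$. The *dynamic range* is

$$\Lambda=\min\{\kappa+\sigma_0\Gamma,\ \chi\}.$$

Our condition is that, for some $\sigma>0$ with $\sigma\ge\sigma_0$ and with $\ell=\ln(1/\sigma)$,

$$\ell\ge5,\qquad \sigma\ell\sqrt M\le2,\tag{2}$$

$$\Big(1-\frac1M\Big)\ln\Lambda\le\frac{(\ell-3)^2(\ell-4)}{\sigma\ell^2}.\tag{3}$$

Under this condition $F$ need not contract in any norm. However, it drives all profiles into a set on which it contracts in a suitable metric.

**Lemma 3:** Assume (2) and (3). There are a compact convex set $\mathcal D\subset\mathcal W$, a metric $d$ on $\mathcal D$ equivalent to the norm distance, and $\rho<1$ with the following properties.

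(a) $F_k(\mathcal D^K)\subset\mathcal D$ for all $k$. Every bounded subset of $\mathcal W$ lies in the first set of a finite chain $\mathcal A_0\supset\dots\supset\mathcal A_n=\mathcal D$ such that $F_k(\mathcal A_i^K)\subset\mathcal A_{i+1}$ for all $k$ and $i<n$.

(b) On $\mathcal D^K$, $\ d(F_k(\mathbf Q),F_k(\mathbf Q'))\le\rho\max_jd(Q_j,Q_j')$ for all $k$.

*Proof:* See Appendix B. $\square$

**Theorem 1:** If the direct channels have full column rank and (2) and (3) hold, then $\mathcal G$ has exactly one NE. If (2) and (3) hold with $\chi$ in place of $\Lambda$, this is true for every $P_C>0$ and every $P_T\in(0,\infty]$.

*Proof:* By Lemma 3(a), every fixed point of $F$ lies in $\mathcal D^K$. By Lemma 3(b) and Banach's theorem, $\mathcal D^K$ contains exactly one. The second claim follows from $\Lambda\le\chi$. $\square$

At $\sigma=e^{-5}$, condition (2) allows $M\le3500$, and the right side of (3) exceeds $23.74>\ln(2\cdot10^{10})$. This gives the numerical example of Section I-B.

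*2) More general channels.* Suppose that all direct channels have the same rank $r\geq1$. Best responses are supported on the row space of $H_{kk}$. As in [1], [2], we may replace $H_{jk}$ by $H_{jk}\bar V_j$, where $\bar V_j$ is an orthonormal basis of the row space of $H_{jj}$. Theorem 1 then applies with $r$ in place of $M$.

For $N>M$, the bound in Theorem 1 still depends on $\Gamma$, though only logarithmically. For almost all channels this dependence can be removed too.

**Theorem 2:** Fix any $K$, $M$ and $N$. For Lebesgue-almost every collection $(H_{jk})$ there is an $\varepsilon_0>0$, depending only on that collection, with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, every $P_C>0$ and every $P_T\in(0,\infty]$, the game with direct channels $H_{kk}$ and cross channels $\sqrt\varepsilon H_{jk}$ has exactly one NE.

*Proof:* See Appendix C. $\square$

In particular, such an $\varepsilon_0$ exists almost surely under any fading law with a joint density.

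## IV. Asynchronous Distributed Algorithm

We consider the algorithm of [1] with exact best responses. At each time $n$ in an infinite set $\mathcal T_k$, link $k$ sets

$$Q_k(n+1)=F_k\big(Q_1(\tau_1^k(n)),\dots,Q_K(\tau_K^k(n))\big).$$

At other times it keeps $Q_k$ unchanged. The measurement times satisfy $0\le\tau_j^k(n)\le n$ and $\tau_j^k(n)\to\infty$.

**Theorem 3:** Under the hypotheses of Theorem 1, the iterates converge to the unique NE from every initial profile and for every such schedule. If $N\le M$, then $\varepsilon_0$ in Theorem 2 can be chosen so that the same convergence holds for all $P_C$ and $P_T$.

*Proof:* Suppose that all $Q_j(n)$ lie in a set $\mathcal A$ for large $n$, and that $F_k(\mathcal A^K)\subset\mathcal A'$ for every $k$. Old measurements are eventually discarded and every link updates again. Hence all $Q_k(n)$ lie in $\mathcal A'$ for large $n$.

The iterates never leave the set $\mathcal A_0$ of Lemma 3(a). Following the chain, they eventually remain in $\mathcal D$. Let $\mathbf Q^\star$ be the NE. The same reasoning and Lemma 3(b) show that $D=\limsup_n\max_kd(Q_k(n),Q_k^\star)$ satisfies $D\le\rho D$. Thus $D=0$.

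For $N\le M$, Appendix C verifies the hypotheses of Theorem 1 for all powers. $\square$

## V. Performance Analysis of the Proposed Condition

### A. Tightness

The right side of (3) is at least $(\ell-10)/\sigma$. It cannot be raised to $\ell/\sigma$.

**Theorem 4:** Fix $N=M\ge2$ and $K\ge4$. For every sufficiently small $\sigma$, there are channels with $H_{kk}=I$ and $\sigma_0=\sigma$, and a circuit power $P_C$, such that the following holds for every $P_T\ge P_C$. The game has at least two NEs, and

$$\Lambda=\chi,\qquad\Big(1-\frac1M\Big)\ln\Lambda=\frac\ell\sigma,\qquad \ln\Gamma=(1+o(1))\ln\Lambda\quad(\sigma\to0).$$

*Proof:* See Appendix D. $\square$

**Corollary 1:** Fix $N=M\ge2$ and $K\ge4$. Let $\sigma^\star(\Lambda_0)$ be the supremum of those $\sigma$ for which every game with $\sigma_0\le\sigma$ and $\Lambda\le\Lambda_0$ has a unique NE. Then

$$\sigma^\star(\Lambda_0)=(1+o(1))\,\frac{M}{M-1}\,\frac{\ln\ln\Lambda_0}{\ln\Lambda_0}\qquad(\Lambda_0\to\infty).$$

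The same formula holds if the restriction $\Lambda\le\Lambda_0$ is replaced by $\chi\le\Lambda_0$, or by $\kappa=1$ and $\Gamma\le\Lambda_0$.

*Proof:* Put $A=(1-1/M)\ln\Lambda_0$ and $\sigma=c(\ln A)/A$ with $c$ fixed. Then $\ell/\sigma=(1+o(1))A/c$. For large $\Lambda_0$, Theorem 1 covers each of the three classes if $c<1$. If $c>1$, the example of Theorem 4 belongs to each of them. $\square$

Thus no positive ISR guarantees uniqueness for all channels and all powers. In particular, $\varepsilon_0$ in Theorem 2 cannot in general be fixed from the channel gains alone.

### B. Comparison with Existing Conditions

The condition of [1, Theorem 2], stated there for sufficiently large $P_T$, is

$$\frac{\lambda_{\max}(H_{kk}^HH_{kk})\,\|J_k\|}{\lambda_{\min}(H_{kk}^HT_kH_{kk})^2}<\frac1{\sqrt{K-1}}\quad\text{for all }k,\tag{4}$$

where $T_k=(I+P_T\sum_jH_{jk}H_{jk}^H)^{-1}$ and $J_k=[H_{jk}^*\otimes H_{jk}]_{j\ne k}$.

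We have $H_{kk}^HT_kH_{kk}\preceq I/P_T$. For a unit vector $v$, applying $J_k^H$ to $\operatorname{vec}(vv^H)$ gives

$$\|J_k\|^2\ge\sum_{j\ne k}\|H_{jk}^Hv\|^4\ge\frac1{K-1}\Big(\sum_{j\ne k}\|H_{jk}^Hv\|^2\Big)^2.$$

So (4) implies $\sigma_0<(\gamma_{\min}P_T)^{-2}$, and then $\Lambda\le2\kappa$ whenever $\gamma_{\min}P_T\ge1$. Consequently (4) implies (2) and (3) once $\gamma_{\min}P_T$ exceeds a constant depending only on $M$ and $\kappa$. The constant $13$ suffices for $M\le3500$ and $\kappa\le10^{10}$.

Next take two links with $H_{kk}=I$, $H_{12}=H_{21}=\sqrt{\sigma_0}\,I$ and an inactive budget. Let $s=\mu(I)-1$ be the interference-free SNR per stream. Differentiating $Mg(\mu,x)=P_C$ gives

$$F(tI,tI)-F(0,0)=t\,\sigma_0\Big(\frac{s}{\ln(1+s)}-1\Big)(I,I)+o(t).$$

Contraction on $\mathcal W^2$ in any norm therefore requires $\sigma_0=O(\ln s/s)$. So do the Lipschitz conditions of [6, Propositions 3 and 4]. At $s=60$ dB this means an ISR below $-48$ dB. Here $\chi=1$, so Theorem 1 accepts $-22$ dB at every SNR, for $M\le3500$.

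The improvement over [6] concerns high SNR. At moderate SNR, or when the direct gains differ widely, the conditions of [6] may hold when ours do not.

## VI. Conclusion

With a common circuit power and budget, almost every sufficiently weakly coupled MIMO channel has a unique energy-efficient NE at all power levels. For square channels with $M\ge2$ and $K\ge4$, we also found the exact asymptotic worst-case ISR threshold. We have not determined the threshold for two or three links. For $N>M$, asynchronous convergence is proved only under (2) and (3).

## Appendix A: Proof of Lemmas 1 and 2

For a given trace $P$, the rate is uniquely maximized by $(\mu I-X)_+$, where $P=\sum_i(\mu-x_i)_+$. The rate is then $C=\sum_i[\ln(\mu/x_i)]_+$, and $dC/dP=1/\mu$. The derivative of $C/(P+P_C)$ therefore has the sign of

$$P+P_C-\mu C=P_C-\sum_ig(\mu,x_i).$$

So the EE increases up to $\mu_E$ and decreases afterwards. Imposing the budget proves Lemma 1.

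Monotonicity of $\mu$ follows from the defining equations. Along a ray $t\mapsto tX$, implicit differentiation gives

$$\frac{d\ln\mu_E}{d\ln t}=\frac{P}{\mu_EC}=\frac{P}{P+P_C},\qquad\frac{d\ln\mu_T}{d\ln t}=1-\frac{P_T}{r\mu_T}.$$

Here $P\le M\mu_E$, and $r\le M$ is the number of active streams. The second identity holds except at finitely many points.

Thus $t\mapsto\mu(tX)$ is locally Lipschitz, and its logarithmic derivative is at most $\eta$ almost everywhere while $\mu\le u$. Integrating from $X'/c$ to $X'$ gives

$$\mu(X')\le c^\eta\mu(X'/c)\le c^\eta\mu(X).$$

The choice $\eta=1$ is always allowed, which gives the last claims. $\square$

## Appendix B: Proof of Lemma 3

Divide all channels by $\sqrt{\gamma_{\min}}$ and multiply all powers by $\gamma_{\min}$. This leaves the game and $\sigma_0,\kappa,\Gamma,\chi$ unchanged, so we may assume $\gamma_{\min}=1$. Then $\sum_{j\ne k}H_{jk}H_{jk}^H\preceq\sigma I$, and

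$$I/\kappa\preceq X_k\preceq(1+\sigma p)I\quad\text{whenever all }Q_j\preceq pI.\tag{5}$$

Set

$$\beta=1-\frac5{2\ell},\qquad z_0=\frac{1-4/\ell}{\sigma},\qquad h=\ln z_0 .$$

Since $\ell\ge5$, we have $z_0\ge e^\ell/5>29$ and $h>\ell-5/3$. Subsections A–C use only (2).

### A. An upper bound on the strategies

We have $\mu(xI)/x\to1$ as $x\to\infty$, and $\sigma<\beta<1$. By continuity there is $\bar x>1$ with $1+\sigma\mu(\bar xI)=\beta\bar x$. Put

$$u=\mu(\bar xI),\qquad b=\frac{\bar x-1}{\sigma},\qquad z=\frac u{\bar x}>1 .$$

Then $u\le\beta b$ and $1/\bar x=\beta-\sigma z$.

Let $\mathcal S(p)=\{Q\in\mathcal W:Q\preceq pI\}$. For $c\ge1$, a profile in $\mathcal S(cb)^K$ has $X_k\preceq c\bar xI$. Its best responses therefore lie in $\mathcal S(cu)\subset\mathcal S(\beta cb)$. Hence a finite chain as in Lemma 3(a) leads from any bounded set to $\mathcal S(u)$, and $\mathcal S(u)^K$ is invariant.

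On $\mathcal S(u)^K$ we have $X_k\preceq\bar xI$ and $\mu(X_k)\le u$. Since $u$ is at most both $\mu_E(\bar xI)$ and $\mu_T(\bar xI)$, inequality (1) gives

$$P_C\ge Mu(\ln z-1),\qquad P_T\ge Mu(1-1/z).\tag{6}$$

Lemma 2 therefore applies with $\eta=\min\{1,1/\ln z\}$.

### B. The metric

Define

$$w(q)=\frac{(q+1/\sigma)(b-q)}{b+1/\sigma},$$

which is positive on $[0,u]$. As a matrix function, $w(Q)=Y-\sigma Y^2/\bar x$ with $Y=Q+I/\sigma$.

A Lipschitz path $Q(s)$, $0\le s\le1$, has *speed at most $\delta$* if $\pm\dot Q\preceq\delta w(Q)$ almost everywhere. For a compact convex set $\mathcal D\subset\mathcal S(u)$, let $d(Q,Q')$ be the infimum of the speeds of paths in $\mathcal D$ from $Q$ to $Q'$. Concatenating paths gives the triangle inequality. Since $w$ is bounded above and away from zero, $d$ is equivalent to the norm distance.

Let every $Q_j$ move with speed at most $\delta$. Fix $k$, and write $X$, $R$, $\mu$, $H_j$ for $X_k$, $R_k$, $\mu(X_k)$, $H_{jk}$. We claim that, almost everywhere,

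$$\pm\dot X\preceq\delta\,(X-X^2/\bar x),\qquad|\dot\mu|\le\delta\eta\mu.\tag{7}$$

All sums below run over $j\ne k$. Put $R_0=I-\sigma^{-1}\sum H_jH_j^H\succeq0$ and $Y_j=Q_j+I/\sigma$. Define

$$V=\big[R_0^{1/2},\ (\sigma^{-1/2}H_j)_{j\ne k}\big],\qquad A=\operatorname{diag}\big(I,(\sigma Y_j)_{j\ne k}\big).$$

Then $VV^H=I$ and $R=VAV^H$. Since $V^HV\preceq I$, we obtain Kadison's inequality

$$R^2\preceq VA^2V^H=R_0+\sigma\sum H_jY_j^2H_j^H.$$

Using $\bar x\ge1$, it follows that

$$\sum H_jw(Q_j)H_j^H=R-R_0-\frac{\sigma}{\bar x}\sum H_jY_j^2H_j^H\preceq R-\frac{R^2}{\bar x}.$$

Hence $\pm\dot R\preceq\delta(R-R^2/\bar x)$. With $B=XH_{kk}^HR^{-1}$ we have

$$\dot X=B\dot RB^H,\qquad BRB^H=X,\qquad BR^2B^H=XH_{kk}^HH_{kk}X\succeq X^2.$$

This proves the first part of (7). In particular $\pm\dot X\preceq\delta X$, and Lemma 2 gives the second part.

It remains to choose $\mathcal D$ so that Lemma 3(a) holds and the paths $F_k(\mathbf Q(s))$ have speed at most $\rho\delta$. Taking infima over paths then proves Lemma 3(b).

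### C. The case $z\le z_0$

Take $\mathcal D=\mathcal S(u)$. The positive part is nonexpansive in the Frobenius norm, so

$$\|(\mu'I-X')_+-(\mu I-X)_+\|\le|\mu'-\mu|+\sqrt M\,\|X'-X\|.$$

By (7), $\|\dot X\|\le\delta\bar x/4$. Also $\eta z\le z_0/h$, because $z/\ln z$ is increasing and at least $e$ for $z\ge e$. Using $h>\ell-5/3$ and (2),

$$\|\dot F_k\|\le\delta\bar x\Big(\frac{z_0}h+\frac{\sqrt M}4\Big)\le\frac{\delta\bar x}{\sigma\ell}\Big(\frac32-\frac7{3\ell}\Big).$$

For $q\in[0,u]$, the number $y=(1+\sigma q)/\bar x$ lies in $[1/\bar x,\beta]$. We have $1/\bar x\ge\beta-\sigma z_0=3/(2\ell)$ and $\beta\le1-3/(2\ell)$. Therefore

$$w(q)=\frac{\bar x}{\sigma}\,y(1-y)\ge\frac{\bar x}{\sigma\ell}\Big(\frac32-\frac9{4\ell}\Big).$$

Since $7/3>9/4$, the speed is reduced by a fixed factor $\rho<1$.

### D. The case $z>z_0$

Now $\eta\le1/h<3/\ell$, and (6) gives $u\le P_C$. Put

$$\nu=\frac{\ell}{\ell-3}\le\frac52,\qquad L=\frac\ell2,\qquad E=\operatorname{diag}\Big(\frac1{\Lambda L},\dots,\frac1{\Lambda L},1\Big).$$

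*1) A lower bound on the water level.* Condition (3) reads $\nu(1-1/M)\ln\Lambda\le z_0(\ell-3)$. In addition,

$$\nu\ln(\nu L)\le\tfrac52\ln(5\ell/4)\le\ell\le e^\ell/15\le z_0/3 .$$

By (1) and (6),

$$\sum_ig(\nu\bar x,\bar xE_{ii})\le M\bar x\nu\Big[\ln(\nu L)+\Big(1-\frac1M\Big)\ln\Lambda\Big]\le M\bar xz_0\Big(\ell-\frac83\Big)\le P_C .$$

Also $M\nu\bar x\le M(z-1)\bar x\le P_T$. Thus $\nu\bar x\le\mu(\bar xE)\le u$, and Lemma 2 yields

$$\mu(xE)\ge\nu\bar x\,(x/\bar x)^\eta\ge\nu x\qquad(0<x\le\bar x).\tag{8}$$

*2) The strategies become well conditioned.* Call $Q$ *regular* if $\lambda_{\max}(Q)\le L\lambda_{\min}(Q)$. For $0\le v\le u$, let $\mathcal D_v$ consist of the matrices in $\mathcal S(u)$ that are regular or satisfy $Q\preceq vI$. Then $\mathcal D_u=\mathcal S(u)$. The set $\mathcal D=\mathcal D_0$ of regular matrices is compact and convex.

For every profile in $\mathcal D_v^K$,

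$$\lambda_{\max}(X)\le\Lambda L\,\lambda_{\min}(X)+\sigma v.\tag{9}$$

If $\Lambda=\kappa+\sigma_0\Gamma$, this follows from (5), with $\sigma_0$ in place of $\sigma$, because all $Q_j\preceq\min\{P_T,P_C\}I$. If $\Lambda=\chi$, the channels are square and

$$X=(H_{kk}^HH_{kk})^{-1}+\sum_{j\ne k}G_{jk}Q_jG_{jk}^H.$$

The first term and each term with regular $Q_j$ satisfy $\lambda_{\max}\le\chi L\lambda_{\min}$, and so does their sum. The remaining terms add up to at most $\sigma vI$. This proves (9).

Let $x=\lambda_{\max}(X)-\sigma v$. If $x>0$, then by (9) the ordered eigenvalues of $X$ dominate those of $xE$. So (8) gives $\mu\ge\nu x$, an inequality that is trivial if $x\le0$. Consequently

$$\lambda_{\min}(F_k)\ge\frac{3\mu}{\ell}-\sigma v,\qquad\lambda_{\max}(F_k)\le\mu .$$

If $\mu\ge\sigma\ell v$, then $F_k$ is regular. Otherwise $\mu<\sigma\ell v\le v/2$. In both cases $F_k\in\mathcal D_{v/2}$. Since $\mu>1/\kappa$, the second case cannot occur once $v\le1/\kappa$. This extends the chain from $\mathcal S(u)$ to $\mathcal D$ and proves Lemma 3(a).

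*3) Contraction.* Consider a profile in $\mathcal D^K$ and any eigenvalue $x$ of $X$. Put $\xi=x/\bar x$ and $\theta=x/\mu$. By (8) and (9) with $v=0$, we have $\mu\ge\nu\bar x\xi^\eta$. Hence

$$\nu\theta\le\xi^{1-\eta}\le1-(1-\eta)(1-\xi).$$

In particular $\theta<1$. All streams are active, and $F_k=\mu I-X$ throughout $\mathcal D^K$. Since $\nu(1-\eta)\ge1$ and $\theta(1-\nu\theta)\le1/(4\nu)$,

$$\theta(1-\xi)\le\frac{\theta(1-\nu\theta)}{1-\eta}\le\theta(1-\nu\theta)+\frac\eta4.\tag{10}$$

By (7),

$$\pm\dot F_k\preceq\delta\,(\eta\mu I+X-X^2/\bar x).$$

The matrix in parentheses and $w(F_k)$ are both functions of $X$, so it suffices to compare their eigenvalues. These are $\mu\alpha$, with $\alpha=\eta+\theta(1-\xi)\le2$, and $w(\mu-x)$.

Use $w(q)\ge q(1-q/b)$, the bound $\mu\le\beta b$, and (10). They give

$$
\begin{aligned}
\frac{w(\mu-x)}\mu-\alpha
&\ge(1-\theta)\big(1-\beta(1-\theta)\big)-\theta(1-\nu\theta)-\frac{5\eta}4\\
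&=(1-\beta)(1-\theta)^2+(\nu-1)\theta^2-\frac{5\eta}4\\
&\ge\Big(\frac1{1-\beta}+\frac1{\nu-1}\Big)^{-1}-\frac5{4h}\\
&=\frac{15}{11\ell-15}-\frac5{4h}=:\Delta .
\end{aligned}
$$

The third line uses the Cauchy–Schwarz inequality. Since $h>\ell-5/3$ and $\ell\ge5$,

$$\frac5{4h}<\frac{15}{12\ell-20}\le\frac{15}{11\ell-15},$$

so $\Delta>0$. The speed is thus reduced by the factor $\rho=(1+\Delta/2)^{-1}$. $\square$

## Appendix C: Proof of Theorem 2

If $N\le M$, the reduction of Section III-B gives $N\times N$ matrices, all invertible for almost every channel. Then $\chi$ is finite and independent of $\varepsilon$, while $\sigma_0$ is proportional to $\varepsilon$. Theorem 1 applies for all powers once $\varepsilon$ is small.

Now let $N>M$, and write $N=mM+r$ with $1\le r\le M$. Below, $H_{jk}$ denotes the unscaled channels, normalized so that $\gamma_{\min}=1$. Positive constants $c,C$ and all $o(1)$ bounds depend only on these channels.

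### A. The generic conditions

Fix an ordering of the links. For $j\le\min\{m+1,K\}$, let $\Pi_j$ project onto the orthogonal complement of the ranges of $H_{1j},\dots,H_{j-1,j}$. For almost every channel, $\Pi_jH_{jj}$ has rank $M$ if $j\le m$, and rank $r$ if $j=m+1$.

Let $V_j$ be an orthonormal basis of the range of $H_{jj}^H\Pi_j$. There is then a matrix $B_j$ with

$$B_jH_{jj}=V_j^H,\qquad B_jH_{ij}=0\quad(i<j).$$

The matrix $R_j^{-1/2}H_{jj}X_jH_{jj}^HR_j^{-1/2}$ is an orthogonal projector. So $H_{jj}X_jH_{jj}^H\preceq R_j$, and

$$V_j^HX_jV_j\preceq B_jR_jB_j^H.\tag{11}$$

If $K\ge m+2$, consider the $N\times N$ matrix

$$Z=[H_{1K}V_1,\ \dots,\ H_{m+1,K}V_{m+1}].$$

The $V_j$ do not depend on the channels into receiver $K$. By Fubini's theorem, $Z$ is invertible for almost every channel. We assume these properties for all $K!$ orderings.

### B. The water levels at a NE are comparable

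Take $\sigma=\sigma_0$, which is proportional to $\varepsilon$. For small $\varepsilon$, (2) holds and Appendix B, Subsections A–C, applies. Brouwer's theorem gives a NE in $\mathcal S(u)^K$, and every NE lies in that set. If $z\le z_0$, Subsection C proves uniqueness. We may therefore assume $z>z_0$.

By (6), $P_C$ and $P_T$ are then at least $z_0-1$, which tends to infinity as $\varepsilon\to0$. All water levels are at least $\mu(I/\kappa)$, so they tend to infinity uniformly.

Take any NE and order the links so that $\mu_1\ge\dots\ge\mu_K$, where $\mu_k=\mu(X_k)$. We claim that

$$\mu_K\ge c\mu_1.\tag{12}$$

*Case $K\le m+1$.* Apply (11) to an ordering in which link 1 comes last. All interference is cancelled, so $\lambda_{\min}(X_1)\le C$. Hence $g(\mu_1,C)\le P_C$ and $(\mu_1-C)_+\le P_T$. By homogeneity and Lemma 2,

$$\frac{\mu_1}{M}\le\mu\Big(\frac CM I\Big)\le\max\Big\{1,\frac{C\kappa}{M}\Big\}\,\mu(I/\kappa).$$

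Since $\mu(I/\kappa)\le\mu_K$, this proves (12).

*Case $K\ge m+2$.* Let $j\le m+1$. The filter $B_j$ cancels the links $i<j$, and $Q_i\preceq\mu_jI$ for $i>j$. So (11) gives

$$\|V_j^HX_jV_j\|\le C(1+\varepsilon\mu_j)=o(1)\,\mu_j.$$

The matrix $I-Q_j/\mu_j$ is positive semidefinite and is dominated by both $I$ and $X_j/\mu_j$. Thus $\|(I-Q_j/\mu_j)V_j\|^2=o(1)$. In other words, $\tilde V_j=Q_jV_j/\mu_j$ equals $V_j+o(1)$. Moreover,

$$Q_j\succeq Q_j^2/\mu_j\succeq\mu_j\tilde V_j\tilde V_j^H.$$

It follows that

$$R_K\succeq\varepsilon\mu_K\,(Z+o(1))(Z+o(1))^H,$$

and hence $X_K\succeq c\varepsilon\mu_KI$ for small $\varepsilon$.

If $\mu_K=\mu_T(X_K)$, then $\mu_K\ge P_T/M\ge u/2$ by (6). Otherwise (1) and (6) give

$$Mu(h-1)\le P_C\le M\mu_K\ln\frac1{c\varepsilon}.$$

Since $h=\ln(1/\varepsilon)+O(1)$, we again get $\mu_K\ge u/2$ for small $\varepsilon$. As $\mu_1\le u$, (12) follows.

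### C. Comparing two NEs

By (5) and (12), for small $\varepsilon$ every NE satisfies

$$X_k\preceq(1+\sigma\mu_1)I\preceq\tfrac18\mu_kI\quad\text{for all }k.$$

In particular $Q_k=\mu_kI-X_k\succ0$.

Let $\mathbf Q$ and $\mathbf Q'$ be NEs. Let $a\ge1$ be the least number such that $Q_k\preceq aQ_k'$ and $Q_k'\preceq aQ_k$ for all $k$. Then $X_k'/a\preceq X_k\preceq aX_k'$. Since $\eta\le1/h<1/2$, Lemma 2 gives $\mu_k\le\sqrt a\,\mu_k'\le(1+a)\mu_k'/2$. If $a>1$, then

$$aQ_k'-Q_k\succeq\frac{a-1}2\,\mu_k'I-\Big(a-\frac1a\Big)X_k'\succeq\frac{a-1}4\,\mu_k'I\succ0 .$$

The same holds with the two profiles exchanged, contradicting the minimality of $a$. Hence $a=1$ and $\mathbf Q=\mathbf Q'$. $\square$

## Appendix D: Proof of Theorem 4

All limits are as $\sigma\to0$ with $M$ fixed. Put

$$\chi=\exp\frac{M\ell}{(M-1)\sigma},\qquad y=1+\chi,\qquad a=\frac\sigma y,\qquad q=\frac1a .$$

Let $J$ be the permutation matrix that exchanges coordinates $1$ and $M$. Take $H_{kk}=I$ and

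$$
\begin{aligned}
H_{34}=H_{43}&=\sqrt\sigma\,I,\\
H_{31}=H_{32}&=\sqrt a\,\operatorname{diag}(1,\dots,1,\sqrt\chi),\\
H_{12}=H_{21}&=\sqrt a\,\operatorname{diag}(\sqrt\chi,1,\dots,1)\,J.
\end{aligned}
$$

All other cross channels are zero, so any further links are isolated. Then $\sigma_0=\sigma$, and the largest condition number is indeed $\chi$.

Choose $P_C=Mg(1+y+q,\,1+y)$. Then

$$P_C=Mq\,(\ell-1+o(1))=(M-1)\,y\ln\chi\,\Big(1-\frac{1+o(1)}\ell\Big).\tag{13}$$

For $P_T\ge P_C$ we have $\Gamma=P_C$, and (13) gives the stated relations among $\Lambda$, $\chi$ and $\Gamma$.

Put $\bar p=P_C/M$. For small $\sigma$ we have $\bar p>q>y$. Also $\mu_T\ge\bar p$ always holds. Since $1+\sigma q=1+y$, the choice of $P_C$ makes $Q_3=Q_4=qI$ mutual best responses. Fix these two strategies.

We seek equilibria with $Q_1=Q_2=\operatorname{diag}(q_1,\dots,q_M)$. Links 1 and 2 then see the same diagonal effective noise, with entries

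$$x_1=2+a\chi q_M,\qquad x_i=2+aq_i\quad(1<i<M),\qquad x_M=y+aq_1 .$$

We exhibit two disjoint boxes that the common best response maps into themselves.

*Stream $M$ is off.* Suppose that $q_M=0$ and $0\le q_i\le y$ for $i<M$. Then $x_i\le3$ for $i<M$. By (1) and (13),

$$\sum_ig(y,x_i)\ge(M-1)\,y\,(\ln\chi-3)>P_C,$$

because $(\ln\chi)/\ell\to\infty$. Thus $\mu\le y\le x_M$, and the response stays in the box.

*Stream $M$ is on.* Suppose that $0\le q_i\le\bar p$ for all $i$ and that $q_M\ge y/(2M)$. Then $x_i\le1+\sigma\bar p\le2\sigma\bar p$. By (1), $Mg(\bar p,2\sigma\bar p)\ge M\bar p=P_C$. So $\mu=\mu_E\le\bar p$, which preserves the upper bounds.

For the lower bound, note that $x_1\ge\sigma\chi/(2M)$. Also $y\le x_M\le y+y/(2M)$, since $a\bar p=O(\ell)$. With $y'=(1+1/M)y$, (1) and (13) give

$$\sum_ig(y',x_i)\le y'\big[(M-2)\ln\chi+O(\ell)\big]=y\ln\chi\,\Big(M-1-\frac2M+o(1)\Big)<P_C .$$

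Hence $\mu\ge y'$, and the new power on stream $M$ is at least $y'-x_M\ge y/(2M)$.

By Brouwer's theorem, each box contains a fixed point. Together with $Q_3=Q_4=qI$ and the best responses of the isolated links, these give two distinct NEs. $\square$
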